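# On the Reuse Bias in Optimistic Least-Squares Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

LSVI-UCB is the basic exploration algorithm for reinforcement learning with linear function approximation. Over $K$ episodes in dimension $d$, its regret bound is of order $d^{3/2}\sqrt K$, a factor $\sqrt d$ above the bandit algorithm that it extends. Whether this factor belongs to the algorithm or to its analysis has been open. We answer the question through the Reuse Bias, which arises because one replay buffer serves both to construct a value function and to estimate its expectation. The answer depends on the number of actions $A$. With exponentially many actions the bias is real: the exploration bonus can memorize the buffer, and no choice of the confidence radius gives regret below $\Omega(d^{3/2}\sqrt K)$. With polynomially many actions, a high-probability bound on the Reuse Error shows that the unmodified algorithm has regret $\tilde O(d\sqrt K)$. In general, for a fixed horizon and $K\ge d^4$, the worst-case regret under the best radius is $\tilde\Theta\big(d\sqrt{K\min\{d,\log A\}}\big)$.

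## 1 Introduction

Value-based algorithms save samples by storing every transition and fitting each new value function to the whole replay buffer. In linear Markov decision processes (MDPs), the standard example is LSVI-UCB [Jin et al., 2020]. It estimates Bellman backups by ridge regression and adds a bonus proportional to a confidence radius $\beta$. The regression target is a value function computed from the same buffer, so it is correlated with the noise in the regression.

The usual remedy is a union bound over all value functions that the algorithm could produce. These contain a $d\times d$ matrix, and so the radius grows from $\tilde O(H\sqrt d)$ to $\tilde O(Hd)$, where $H$ is the horizon. The regret bound becomes $\tilde O(H^2d^{3/2}\sqrt K)$. Jin et al. [2020] asked for the correct dependence on $d$, and later work improved it by designing other algorithms. For LSVI-UCB itself, we know neither an analysis that permits a smaller radius nor an instance that requires the large one. Vakili [2024] identifies the same union bound as the main difficulty for the kernel version.

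We approach this problem through the *Reuse Bias* of Ying et al. [2023]. In off-policy evaluation by importance sampling, they showed that optimizing and evaluating on one buffer causes overestimation, which can be severe. We show that it can also be severe in LSVI-UCB. In our example the algorithm's own greedy choices record the sampled next states in its Gram matrix. These states then receive larger bonuses than unsampled ones, and the resulting error makes the algorithm discard the optimal action forever (Theorems 1 and 2).

Our proof of the converse resembles an argument of Ying et al. [2023]. They bound the error by drawing ghost samples from the learned distribution and paying a KL divergence for each. We draw ghost parameters from Gaussians determined by the regression. With $n$ of them the value function can be reconstructed to accuracy $H\sqrt{\log A/n}$, at a KL cost of $\tilde O(nd)$. The Reuse Error is governed by the accuracy times the square root of the cost, a product that does not depend on $n$ (Theorem 3). The paper makes three contributions.

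- We construct a linear MDP in which reuse defeats every radius up to $c\sqrt{dm}$, where $m\le cd$ and $\log A=O(m\log 2m)$. The initial states are fixed in advance.
- We prove that a radius $\tilde O\big(H\sqrt{d\min\{d,\log A\}}\big)$ always suffices. No data splitting, rare switching, coverage assumption or burn-in period is needed.
- We derive matching regret bounds (Theorems 4 and 5), summarized below, and a smaller valid radius for pessimistic offline learning (Corollary 6).

| Number of actions | Previous bound for LSVI-UCB | This paper, best radius |
|---|---|---|
| $A=\mathrm{poly}(d)$ | $\tilde O(d^{3/2}\sqrt K)$ | $\tilde\Theta(d\sqrt K)$ |
| general $A$ | $\tilde O(d^{3/2}\sqrt K)$ | $\tilde\Theta\big(d\sqrt{K\min\{d,\log A\}}\big)$ |
| $A\ge d^d$ | $\tilde O(d^{3/2}\sqrt K)$ | $\tilde\Theta(d^{3/2}\sqrt K)$ |

*Table 1: Worst-case regret for fixed $H\ge2$ and $K\ge d^4$. The tilde hides logarithms of $d$, $K$ and the confidence level.*

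## 2 Related Work

**Exploration in Linear MDPs.** Regret linear in $d$ is attained by global optimism [Zanette et al., 2020], which is computationally intractable. Neu and Pike-Burke [2020] compare it with the local optimism of LSVI-UCB. Agarwal et al. [2023] and He et al. [2023] obtain the leading term $\tilde O(d\sqrt{H^3K})$ efficiently. Their algorithms maintain additional value estimates and use weighted regression, and their bounds have higher-order additive terms. Wang et al. [2020] limit the complexity of the bonus by subsampling the buffer. In offline learning, Xiong et al. [2023] remove the extra $\sqrt d$ with a reference value function under a coverage assumption. All of these works change the algorithm.

**Confidence Bounds with Dependent Targets.** For a fixed target, a radius $\tilde O(\sqrt d)$ is valid [Abbasi-Yadkori et al., 2011], and adaptive covariates can force this order [Lattimore, 2023]. For dependent targets in kernel MDPs, analyses of optimistic value iteration use covering numbers [Yang et al., 2020; Pavlovic et al., 2026] or assume that all optimistic value functions lie in a fixed kernel ball [Chowdhury and Oliveira, 2023]. The minimax regret over all algorithms, studied for Sobolev kernels by Hu and Simchi-Levi [2026], is a separate question. The lower bound closest in spirit to ours is that of Hamidi and Bayati [2020], who showed that linear Thompson sampling needs its variance inflation.

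**Bias from Data Reuse.** The notion of Reuse Bias is due to Ying et al. [2023]. Our upper bound uses the combination of PAC-Bayes bounds with chaining [Audibert and Bousquet, 2007; Asadi et al., 2018] and the variational treatment of self-normalized martingales [Ziemann, 2024]. Approximating an elliptical bonus by random linear functions is a Johnson–Lindenstrauss argument, used algorithmically by Ash et al. [2022]. Our lower bound borrows two devices from stochastic convex optimization: maximizing over a code [Feldman, 2016], and making an algorithm store its own sample [Schliserman et al., 2025].

## 3 Preliminary

An episodic MDP has state spaces $\mathcal S_1,\dots,\mathcal S_H$, at most $A$ actions in each state, deterministic rewards $r_h\in[0,1]$, and transition kernels $P_h$ for $h<H$. We take $A,H,K\ge2$ and assume that all functions are measurable. The MDP is *linear* if, for a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$,

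$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,$$

where $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. Put $w_h[V]=\theta_h+\int V\,d\mu_h$, with $w_H[0]=\theta_H$. Then $r_h+P_hV=\langle\phi,w_h[V]\rangle$, and

$$\|w_h[V]\|\le W:=2H\sqrt d\qquad\text{whenever }0\le V\le H.$$

In episode $k$ the environment picks an initial state $s_1^k$ and the learner runs a policy $\pi_k$. The regret is $\mathrm{Reg}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi_k})(s_1^k)$. Our upper bounds allow the initial states to depend on the history. Our lower bounds use a list fixed in advance.

Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$. Before episode $k$, LSVI-UCB sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,

$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad 
\hat w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big(r_h^\tau+V_{h+1}^k(s_{h+1}^\tau)\big),$$

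$$Q_h^k=\langle\phi,\hat w_h^k\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\qquad 
V_h^k(s)=\min\Big\{H,\max_aQ_h^k(s,a)\Big\}.$$

It plays any action that maximizes $Q_h^k$. Jin et al. [2020] play a maximizer of $\min\{H,Q_h^k\}$, so this is their algorithm with ties at $H$ resolved by the untruncated index. The upper bounds hold for either rule. The lower bounds use the rule stated here.

Finally, put

$$\Gamma=d\log(2K),\qquad \kappa=\min\{d,\log(2A)\}.$$

Both are at least $1$, and $\frac12\log\det\Lambda_h^k\le\Gamma$ for $k\le K+1$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

## 4 Reuse Bias

This section defines the error caused by reuse, shows that it can defeat optimism, and then bounds it with high probability.

### 4.1 Reuse Bias of Bellman Backups

For $h<H$ and a bounded function $V$, let

$$S_h^k(V)=\sum_{\tau<k}\phi_h^\tau\big(V(s_{h+1}^\tau)-P_hV(s_h^\tau,a_h^\tau)\big).$$

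The regression error splits into a sampling term and a regularization term:

$$\hat w_h^k-w_h[V_{h+1}^k]=(\Lambda_h^k)^{-1}\big(S_h^k(V_{h+1}^k)-w_h[V_{h+1}^k]\big).\tag{1}$$

This also holds for $h=H$ with $S_H^k=0$.

**Definition 1 (Reuse Bias).** The Reuse Error in a direction $x\in\mathbb R^d$ is

$$\epsilon_{\rm RE}^{k,h}(x)=x^\top(\Lambda_h^k)^{-1}S_h^k(V_{h+1}^k),$$

and the Reuse Bias is its expectation. The normalized Reuse Error is

$$\mathcal E_h^k=\sup_{x\ne0}\frac{|\epsilon_{\rm RE}^{k,h}(x)|}{\|x\|_{(\Lambda_h^k)^{-1}}}=\|S_h^k(V_{h+1}^k)\|_{(\Lambda_h^k)^{-1}}.$$

The bonus covers this error exactly when $\mathcal E_h^k\le\beta$. If $V_{h+1}^k$ were independent of the buffer, we would have $\mathcal E_h^k=\tilde O(H\sqrt d)$. The value function that the algorithm actually computes can do much worse.

**Theorem 1 (Overestimation, Proof in Appendix A.1).** *There are constants $c_1,C_1$ with the following property. Let $1\le m\le c_1d$ be an integer and let $0<\beta\le c_1\sqrt{dm}$. There exist a linear MDP of dimension $d$, with $H=2$ and at most $(2m)^{C_1m}$ actions, a fixed list of initial states, an integer $K_0\le d^3$ and a vector $x\neq0$ such that, on every run,*

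$$\epsilon_{\rm RE}^{K_0+1,1}(x)\ge6\beta\,\|x\|_{(\Lambda_1^{K_0+1})^{-1}}.$$

Overestimation may appear harmless for an optimistic algorithm. Linear regression extrapolates, however, so overestimating one feature can lower the estimate of another. The damage can be permanent.

**Theorem 2 (Linear Regret, Proof in Appendix A.2).** *On the instance of Theorem 1, with probability at least $0.99$,*

$$\mathrm{Reg}(K)\ge\frac{\beta}{\sqrt{dm}}\,(K-d^3)\qquad\text{for all }K.$$

The instance has order $d$ cells, and each cell receives $m$ sampled transitions. The learner then visits a state where the action with the largest bonus encodes these transitions. Playing it once stores order $m$ bits in a rank-one update of the Gram matrix. The maximum over actions in the definition of $V$ later reads the bits back.

### 4.2 High Probability Bound for Reuse Error

In this example, reading a message of $m$ bits takes exponentially many actions. The next result shows that a large action set is unavoidable.

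**Theorem 3 (High-Probability Bound, Proof in Appendix A.3).** *There is a constant $C_2$ with the following property. For $\delta\in(0,1)$, put*

$$B=C_2H\sqrt\kappa\,\Big(\sqrt\Gamma\,\log(2K)+\sqrt{\log(H/\delta)}\Big),$$

*and let $\beta\ge2(B+W)$. Suppose that the buffer is collected by any rule that depends only on the past. With probability at least $1-\delta$, for all $k\le K$ and $h\le H$, we have $\mathcal E_h^k\le B$, $0\le V_h^k\le H$, and*

$$\|\hat w_h^k-w_h[V_{h+1}^k]\|_{\Lambda_h^k}\le\beta/2.\tag{2}$$

Up to logarithms, $B$ is $H\sqrt{d\kappa}$. Theorem 1 shows that this dependence on $d$ and $A$ cannot be improved.

## 5 Methodology

We now use these results to choose the radius, show that no other choice is substantially better, and discuss related methods.

### 5.1 Choosing the Confidence Radius

**Theorem 4 (Regret Upper Bound, Proof in Appendix A.4).** *With $\beta=2(B+W)$, LSVI-UCB satisfies, with probability at least $1-2\delta$,*

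$$\mathrm{Reg}(K)\le3\beta H\sqrt{K\Gamma}+H\sqrt{2HK\log(1/\delta)}=\tilde O\big(H^2d\sqrt{\kappa K}\big).$$

The usual implementation enumerates the actions. It therefore runs in polynomial time when $A$ is polynomial, and in that regime Theorem 4 removes the extra $\sqrt d$ up to logarithms.

### 5.2 Optimality of the Choice

A radius below the Reuse Error causes linear regret, and a radius above it causes excessive exploration. Together these give a bound for every radius.

**Theorem 5 (Regret Lower Bound, Proof in Appendix A.5).** *Let $d\ge4$, $A,H\ge2$ and $K\ge d^4$, and put*

$$\kappa_0=\min\Big\{d,\frac{\log(2A)}{\log\log(8A)}\Big\}.$$

*For every $\beta\ge0$, there are a linear MDP with these parameters and a fixed list of initial states on which LSVI-UCB satisfies*

$$\mathrm{Reg}(K)\ge c\,d\sqrt{\kappa_0K}$$

*with probability at least $0.99$.*

Since $\kappa_0\ge c\kappa/\log(2d)$, Theorems 4 and 5 match up to logarithms when $H$ is fixed. For $A\ge d^d$, the bound of Jin et al. [2020] is thus tight in $d$. In this regime the algorithms of Agarwal et al. [2023] and He et al. [2023] provably outperform LSVI-UCB for large $K$.

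### 5.3 Connection with Pessimistic Methods

Pessimistic value iteration [Jin et al., 2021] runs the same recursion once, on a given buffer. It subtracts the bonus and clips the values at step $h$ to $[0,H-h+1]$. Its original analysis also requires $\beta=\tilde O(Hd)$.

**Corollary 6 (Proof in Appendix A.6).** *Let the buffer contain fewer than $K$ episodes, possibly collected adaptively. With $\beta=2(B+W)=\tilde O(H\sqrt{d\kappa})$, the policy $\hat\pi$ returned by pessimistic value iteration satisfies, with probability at least $1-\delta$ and for every initial state $s$,*

$$(V_1^*-V_1^{\hat\pi})(s)\le2\beta\sum_{h=1}^H\mathbb E_{\pi^*}\big[\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\mid s_1=s\big].$$

## 6 Conclusion

Up to logarithms, reusing the replay buffer costs LSVI-UCB a factor $\sqrt{\min\{d,\log A\}}$ in both its radius and its regret. The extra $\sqrt d$ in the classical bound comes from the analysis when there are few actions, and from the algorithm when there are exponentially many. We have not determined the optimal dependence on $H$. Our lower bounds concern the algorithm of Section 3, with its standard unit ridge parameter, and they use varying initial states. They leave open whether another ridge parameter, another way of resolving ties at $H$, or a single initial state reduces the bias.

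## A Proof of Theorems

### A.1 Proof of Theorem 1

A *message* is an $m$-element subset $X$ of $\{1,\dots,4m\}$. We need a code in which any message can be written orthogonally to the earlier codewords.

**Lemma 7.** *There is an integer constant $C_0\ge1$ such that, with $N=C_0m$, every message $X$ can be assigned a set $\mathcal Y_X$ of at most $(2m)^{Cm}$ unit vectors in $\mathbb R^N$ with two properties.*

1. *If $X\ne X'$, $y\in\mathcal Y_X$ and $y'\in\mathcal Y_{X'}$, then $|\langle y,y'\rangle|\le1/2$.*
2. *Given fewer than $m$ vectors from $\bigcup_{X'}\mathcal Y_{X'}$, every $\mathcal Y_X$ contains a vector orthogonal to all of them.*

*Proof.* We use the following fact [Vershynin, 2018, Theorem 4.6.1]. For an $N\times n$ matrix of independent uniform signs, all singular values lie within $C(\sqrt n+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$.

Draw independent sign matrices $G_X$ of size $N\times3m$. Apply the fact with $t=3\sqrt m$ to each of the at most $2^{8m}$ matrices $G=[G_X\ G_{X'}]$ with $X\ne X'$. If $C_0$ is large, then with positive probability all of them satisfy $\|G^\top G/N-I\|\le1/3$. Fix such a choice. Then

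$$\|G_Xv\|^2\ge\tfrac23N\|v\|^2,\qquad|\langle G_Xv,G_{X'}v'\rangle|\le\tfrac13N\|v\|\|v'\|.$$

Let $R=19Nm^2$ and

$$\mathcal Y_X=\big\{G_Xv/\|G_Xv\|:\ v\in\mathbb Z^{3m}\setminus\{0\},\ \|v\|_\infty\le R\big\}.$$

The size bound and the first property follow.

The second property is the pigeonhole argument of Siegel's lemma. Let the given vectors be multiples of $G_{X_i}v_i$. For $v\in\{0,\dots,R\}^{3m}$, each $\langle G_{X_i}v_i,G_Xv\rangle$ is an integer of absolute value at most $9Nm^2R^2$. The tuple of these integers therefore takes at most $(19Nm^2R^2)^m=R^{3m}$ values. There are $(R+1)^{3m}$ choices of $v$, so two of them give the same tuple. Their difference gives the required vector. ∎

**Parameters.** Put

$$L=\Big\lfloor\frac d{(5+C_0)m}\Big\rfloor,\qquad D=Lm,\qquad\alpha=\frac{1200}{\sqrt{Dm}},\qquad\Delta=\frac{\alpha\beta}{400}.$$

Choose $c_1$ small enough that $L\ge5\cdot10^6$ and $\alpha\beta\le1$. The latter is possible because $d/(2(5+C_0))\le D\le d/6$. We then have

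$$\alpha^2<\frac1{1+2m^2}.\tag{3}$$

A small number $\eta\in(0,1/2)$ is fixed below.

**The second step.** All rewards at step 2 are zero. The feature space contains $L$ mutually orthogonal blocks. Each block is the orthogonal sum of a space with orthonormal *registers* $\mathbf r_1,\dots,\mathbf r_{4m}$, a space with orthonormal *addresses* $e_1,\dots,e_m$, and a copy of $\mathbb R^N$. A *cell* is a block together with an index $j\le m$, so there are $D$ cells. We identify actions with their features. Each block has the following states.

- The *label state* $(j,b)$, for $j\le m$ and $b\le4m$. It has the action $\mathbf r_b$, and the *read actions* $\alpha(e_j-y)/\sqrt2$ for all $X\ni b$ and $y\in\mathcal Y_X$.
- The *write state* $j$, for $j\le m$. For every $X$ and $y\in\mathcal Y_X$, it has the action
$$\tfrac12(e_j+y)+\eta\,\mathbf r(X),\qquad\text{where }\mathbf r(X)=(3m)^{-1/2}\sum_{b\notin X}\mathbf r_b.$$
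- The *reset state*, with actions $\mathbf r_1,\dots,\mathbf r_{4m}$.

There is also a sink $\bot$, whose only feature is $0$. Every feature has norm at most $1$, and no state has more than $(2m)^{C_1m}$ actions.

**The first step.** The following initial states have one action each, and their features are distinct standard basis vectors.

- Each cell $i$ has two states, with features $g_i$ and $g_i'$ and rewards $0$ and $\Delta$. Both lead to a uniformly random label state of that cell.
- Each write state and each reset state has an initial state that leads to it with reward $0$.

One further basis vector $f$ has reward coefficient $0$ and measure $2\delta_\bot$. The *decision state* has two actions, $f/2$ and $f/2+u$, where

$$u=\frac1D\sum_i(g_i'-g_i).$$

The measures of $g_i$ and $g_i'$ cancel. Hence both actions lead to $\bot$, with rewards $0$ and $\Delta$ respectively. We use $3D+L+1\le d$ coordinates. Moreover, $\|f/2+u\|\le1$, $\|\theta_1\|^2\le D$ and $\|\int V d\mu_1\|^2\le(3D+L+4)\|V\|_\infty^2\le d\|V\|_\infty^2$. So this is a linear MDP.

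**The list of initial states.** Process the cells one at a time, in increasing order of $j$ within each block. For cell $i$:

1. start $m$ episodes at $g_i$;
2. visit its write state once;
3. start $m$ episodes at $g_i'$;
4. visit the reset state of its block $8m^2-2m$ times.

After the last cell, visit each reset state $4Dm^2$ more times. This takes

$$K_0=D(8m^2+1)+4D^2m\le d^3$$

episodes. Every later episode starts at the decision state.

**Behavior at the second step.** Since $\hat w_2^k=0$, the learner chooses an action with the largest *score* $\phi^\top\Lambda^{-1}\phi$, where $\Lambda=\Lambda_2^k$. There are finitely many sequences of states and action labels of length at most $K_0$, and along each one all scores are continuous in $\eta$. Fix $\eta$ so small that the finitely many strict inequalities verified below at $\eta=0$ remain true.

We prove by induction that the following holds when cell $j$ of a block begins:

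- each register of the block has been played $2m(j-1)$ times;
- no read action has been played;
- the earlier write states of the block have used pairs $(X_l,y_l)$, $l<j$, with orthonormal $y_l$.

Put $p_l=(e_l+y_l)/2$. These vectors are orthogonal and have squared norm $1/2$. At $\eta=0$, a register played $n_b$ times has score $1/(1+n_b)$, and on the rest of the block

$$\Lambda^{-1}=I-\tfrac23\sum_lp_lp_l^\top,\tag{4}$$

where the sum is over the writes made so far.

In stages 1 and 3 all counts are at most $2m^2$, and a read action has score at most $\alpha^2$. By (3), the learner plays the register of the sampled label.

In stage 2, consider an action $p+\eta\mathbf r(X)$ with $p=(e_j+y)/2$. If $y$ is not orthogonal to every earlier $y_l$, then by (4) its score at $\eta=0$ is

$$\tfrac12-\tfrac1{24}\sum_{l<j}\langle y,y_l\rangle^2<\tfrac12.$$

Otherwise $p$ is orthogonal to every feature played so far. Then $\Lambda p=p$, and the score is exactly

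$$\tfrac12+\eta^2\,\mathbf r(X)^\top\Lambda^{-1}\mathbf r(X).$$

By Lemma 7, every message has an action of this second kind. The learner therefore chooses an orthogonal $y_j$, and a message $X_j$ that maximizes the score of $\mathbf r(X)$. At $\eta=0$ this score is $(3m)^{-1}\sum_{b\notin X}(1+n_b)^{-1}$. The counts were equal before stage 1, and at most $m$ of them have increased. Consequently

$$X_j\text{ contains every label sampled in stage 1.}\tag{5}$$

In stage 4 the learner always plays a least-used register. Stages 1 and 3 raised each count by at most $2m$, and the cell has $8m^2=4m\cdot2m$ register plays in total. All counts therefore end at $2mj$. This completes the induction.

The final reset visits raise every count above $Dm$. Every register then has score below $\alpha^2/4$.

**The value function after $K_0$ episodes.** If $b\in X_j$, the state $(j,b)$ has the read action $\alpha(e_j-y_j)/\sqrt2$. It is orthogonal to all played features, so its score is exactly $\alpha^2$. No action of that state has a larger score.

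If $b\notin X_j$, every read action at $(j,b)$ satisfies $\langle y,y_j\rangle\le1/2$ by Lemma 7. By (4), its score at $\eta=0$ is at most

$$\alpha^2\Big(1-\tfrac1{12}(1-\langle y,y_j\rangle)^2\Big)\le\tfrac{47}{48}\alpha^2<(0.99\alpha)^2.$$

Since $\alpha\beta\le1$, these values are not truncated. Thus $V=V_2^{K_0+1}$ satisfies

$$V(j,b)=\alpha\beta\quad(b\in X_j),\qquad V(j,b)\le0.99\,\alpha\beta\quad(b\notin X_j).\tag{6}$$

**The Reuse Error.** By (5) and (6), every next state sampled from $g_i$ has value $\alpha\beta$. Three quarters of the labels lie outside the message, so the true mean is at most $(1-0.0075)\alpha\beta$. The matrix $\Lambda_1^{K_0+1}$ is diagonal, with entry $m+1$ at each $g_i$. For $x=D^{-1}\sum_ig_i$ we obtain

$$\epsilon_{\rm RE}^{K_0+1,1}(x)\ge\frac m{m+1}\cdot\frac{9\beta}{\sqrt{Dm}},\qquad\|x\|_{(\Lambda_1^{K_0+1})^{-1}}=\frac1{\sqrt{D(m+1)}}.$$

The ratio is at least $9\beta\sqrt{m/(m+1)}\ge6\beta$. ∎

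### A.2 Proof of Theorem 2

Each transition from $g_i'$ is drawn after the message of cell $i$ has been chosen. Given the past, its label belongs to that message with probability $1/4$. By Hoeffding's inequality, with probability at least $1-e^{-Dm/8}\ge0.99$, at least half of these $Dm$ labels lie outside their messages. On this event, (6) shows that their average value is at most $\alpha\beta-\alpha\beta/200$. In episode $k=K_0+1$ we therefore have

$$\langle u,\hat w_1^k\rangle\le\frac m{m+1}\Big(\Delta-\frac{\alpha\beta}{200}\Big)\le-\frac{1.5\,\beta}{\sqrt{Dm}},\qquad\beta\|u\|_{(\Lambda_1^k)^{-1}}<\frac{\sqrt2\,\beta}{\sqrt{Dm}}.\tag{7}$$

By the triangle inequality, the index of $f/2+u$ minus the index of $f/2$ is at most the sum of these two quantities, which is negative. The learner plays $f/2$.

This play leaves $\Lambda_2$, and hence $V_2$, unchanged. At step 1 it affects only the coordinate $f$. So (7) holds in every later episode, and each one has regret $\Delta=3\beta/\sqrt{Dm}\ge\beta/\sqrt{dm}$. ∎

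### A.3 Proof of Theorem 3

We need two lemmas. The first bounds the sampling error of an average of fixed functions, where the averaging distribution may depend on the buffer. For $\Lambda\succeq I$, put $t(\Lambda)=\operatorname{tr}(I-\Lambda^{-1})$. We will use

$$0\le t(\Lambda)\le\log\det\Lambda,\qquad 
\mathrm{KL}\big(\mathcal N(w,\Lambda^{-1})\,\|\,\mathcal N(0,I)\big)=\tfrac12\big(\|w\|^2+\log\det\Lambda-t(\Lambda)\big).\tag{8}$$

**Lemma 8.** *Fix $h<H$, a uniformly bounded family of functions $(f_\omega)$ on $\mathcal S_{h+1}$, a distribution $\rho_0$ of $\omega$, and $v>0$. With probability at least $1-\delta$, the following holds for all $k\le K$ and all distributions $\rho$ with $\sup_s\mathbb E_{\omega\sim\rho}f_\omega(s)^2\le v$:*

$$\|S_h^k(\mathbb E_\rho f_\omega)\|^2_{(\Lambda_h^k)^{-1}}\le10v\big(5\Gamma+\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)\big).$$

*Proof.* For fixed $u\in\mathbb R^d$ and $\omega$, let

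$$Z_\tau=v^{-1/2}\langle u,\phi_h^\tau\rangle\big(f_\omega(s_{h+1}^\tau)-P_hf_\omega(s_h^\tau,a_h^\tau)\big).$$

Write $\mathbb E_\tau$ for expectation given the history just before $s_{h+1}^\tau$ is drawn. We have $\mathbb E_\tau Z_\tau=0$, and $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. As in Bercu and Touati [2008], it follows that

$$M_k(u,\omega)=\exp\sum_{\tau<k}\Big(Z_\tau-\tfrac12Z_\tau^2-\tfrac12\mathbb E_\tau Z_\tau^2\Big)$$

is a supermartingale with initial value $1$. So is its integral against $\mathcal N(0,I)\otimes\rho_0$. By Ville's inequality, with probability at least $1-\delta$ this integral never exceeds $1/\delta$.

Work on that event. Write $\Lambda=\Lambda_h^k$ and $S=S_h^k(\mathbb E_\rho f_\omega)$, and let $\nu=\mathcal N(u_0,\Lambda^{-1})\otimes\rho$ for an arbitrary $u_0$. The Donsker–Varadhan inequality gives

$$\mathbb E_\nu\log M_k\le\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\otimes\rho_0\big)+\log(1/\delta).$$

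The linear terms of $\log M_k$ have $\nu$-mean $v^{-1/2}\langle u_0,S\rangle$. The condition on $\rho$ gives

$$\mathbb E_\rho Z_\tau^2\le4\langle u,\phi_h^\tau\rangle^2,\qquad\mathbb E_\rho\mathbb E_\tau Z_\tau^2\le\langle u,\phi_h^\tau\rangle^2.$$

Also $\mathbb E_\nu\sum_{\tau<k}\langle u,\phi_h^\tau\rangle^2=\|u_0\|_\Lambda^2-\|u_0\|^2+t(\Lambda)$. Combining these facts with (8) and $\log\det\Lambda\le2\Gamma$,

$$v^{-1/2}\langle u_0,S\rangle-\tfrac52\|u_0\|_\Lambda^2\le5\Gamma+\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta).$$

Take $u_0=\Lambda^{-1}S/(5\sqrt v)$. ∎

The second lemma reconstructs an optimistic value function from ghost parameters. Let $\operatorname{clip}$ denote projection onto $[0,H]$. For $\omega=(\xi_i,\zeta_i)_{i\le n}\in(\mathbb R^d)^{2n}$, define

$$\tilde Q_n=\frac\beta n\sum_{i\le n}\langle\phi,\xi_i\rangle+\beta\Big(\frac1n\sum_{i\le n}\langle\phi,\zeta_i\rangle^2\Big)^{1/2},\qquad\tilde V_n(s)=\max_a\operatorname{clip}\tilde Q_n(s,a).$$

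For a given $\omega$, these functions do not depend on the buffer.

**Lemma 9.** *Let $\Lambda\succeq I$ and $w\in\mathbb R^d$. Put $\sigma=\beta\|\phi\|_{\Lambda^{-1}}$, $Q=\langle\phi,w\rangle+\sigma$ and $V=\max_a\operatorname{clip}Q$. Assume that $Q\ge\sigma/2$ everywhere. Draw all ghost parameters independently, with*

$$\xi_i\sim\mathcal N(w/\beta,\Lambda^{-1}),\qquad\zeta_i\sim\mathcal N(0,\Lambda^{-1}).$$

*Then, for a constant $C_3\ge1$ and every state $s$,*

$$\mathbb E\big(\tilde V_n(s)-V(s)\big)^2\le C_3H^2\kappa/n.$$

*Proof.* Actions with zero feature have no error. For every other action at $s$, let $u_a$ be the unit vector in the direction $\Lambda^{-1/2}\phi(s,a)$. There are a standard Gaussian vector $z\in\mathbb R^d$ and a standard Gaussian $n\times d$ matrix $G$ such that

$$\tilde Q_n(s,a)-Q(s,a)=\frac{\sigma(s,a)}{\sqrt n}\big(\langle u_a,z\rangle+\|Gu_a\|-\sqrt n\big).$$

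Let $Y=\max_a\big(|\langle u_a,z\rangle|+\big|\|Gu_a\|-\sqrt n\big|\big)$. We bound $\mathbb EY^2$ in two ways.

First, $\sqrt n-1\le\mathbb E\|Gu_a\|\le\sqrt n$. Gaussian concentration and a union bound give $\Pr(Y>1+2t)\le4Ae^{-t^2/2}$. Hence $\mathbb EY^2\le C\log(2A)$.

Second, $|\langle u_a,z\rangle|\le\|z\|$. The Gaussian singular value bound [Davidson and Szarek, 2001, Theorem II.13] gives

$$\Pr\Big(\sup_{\|u\|=1}\big|\|Gu\|-\sqrt n\big|>\sqrt d+t\Big)\le2e^{-t^2/2},$$

where the lower deviation is trivial if $n<d$. Hence $\mathbb EY^2\le Cd$. Together, $\mathbb EY^2\le C\kappa$.

Put $\varepsilon=2Y/\sqrt n$. Since $\sigma\le2Q$, we have $|\tilde Q_n-Q|\le\varepsilon Q$ for every action. We claim that

$$|\operatorname{clip}\tilde Q_n-\operatorname{clip}Q|\le\varepsilon H.\tag{9}$$

This is immediate if $Q\le H$ or $\varepsilon\ge1$. Otherwise $\operatorname{clip}Q=H$ and $\tilde Q_n\ge(1-\varepsilon)H$, which again gives (9). Maximizing over actions yields $|\tilde V_n(s)-V(s)|\le2HY/\sqrt n$. ∎

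*Proof of Theorem 3.* Let $J=\lceil\log_2K\rceil$. For $0\le j\le J$, define a family indexed by $2^j$ pairs of ghost parameters:

$$f^0=\tilde V_1,\qquad f^j=\tilde V_{2^j}-\tilde V_{2^{j-1}}\quad(j\ge1).$$

The second term of $f^j$ uses the first half of the pairs. For every $h<H$, apply Lemma 8 to $f^j$ with a standard Gaussian prior and

$$v_j=6C_3H^2\kappa\,2^{-j},\qquad\delta_j=2^{-j-1}\delta/H.$$

All these applications succeed together with probability at least $1-\delta$.

On this event, fix $k$ and omit it from the notation. We argue by downward induction on $h$. For $h=H$, equation (1) bounds the left side of (2) by $W\le\beta/2$.

Suppose that (2) holds at step $h+1$ and that $0\le V_{h+2}\le H$. The true backup at step $h+1$ is nonnegative, so Cauchy–Schwarz gives

$$Q_{h+1}\ge\tfrac\beta2\|\phi\|_{\Lambda_{h+1}^{-1}}.$$

Thus $0\le V_{h+1}\le H$, and Lemma 9 applies with $w=\hat w_{h+1}$ and $\Lambda=\Lambda_{h+1}$. Moreover, $\|\hat w_{h+1}\|\le W+\beta/2\le\beta$.

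Let $\rho_j$ be the law of $2^j$ ghost pairs drawn as in Lemma 9. By (8), its KL divergence from the prior is at most $2^j(2\Gamma+\frac12)\le3\cdot2^j\Gamma$. We also have $\mathbb E_{\rho_j}f^j(s)^2\le v_j$ for every $s$. For $j=0$ this follows from $|f^0|\le H$, and for $j\ge1$ from two applications of Lemma 9.

Since $\log(1/\delta_j)\le\log(H/\delta)+2^j\Gamma$, Lemma 8 gives

$$\|S_h(\mathbb E_{\rho_j}f^j)\|^2_{\Lambda_h^{-1}}\le60C_3H^2\kappa\big(9\Gamma+2^{-j}\log(H/\delta)\big).\tag{10}$$

The averaged functions telescope, so

$$V_{h+1}=\sum_{j=0}^J\mathbb E_{\rho_j}f^j+g,\qquad g=V_{h+1}-\mathbb E_{\rho_J}\tilde V_{2^J}.$$

By Lemma 9, $\|g\|_\infty\le H\sqrt{C_3\kappa/K}$. For any real numbers $b_\tau$, we have $\|\sum_\tau b_\tau\phi_h^\tau\|^2_{\Lambda_h^{-1}}\le\sum_\tau b_\tau^2$. Therefore

$$\|S_h(g)\|_{\Lambda_h^{-1}}\le2H\sqrt{C_3\kappa}.$$

The map $S_h$ is linear. Adding this bound to the square roots of (10) gives $\mathcal E_h\le B$ when $C_2$ is large enough. By (1), the left side of (2) at step $h$ is at most $B+W\le\beta/2$. This completes the induction, and the same Cauchy–Schwarz step gives $0\le V_1\le H$. ∎

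### A.4 Proof of Theorem 4

This is the standard optimism argument. On the event of Theorem 3,

$$0\le Q_h^k-(r_h+P_hV_{h+1}^k)\le\tfrac32\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.$$

The left inequality gives $V_h^k\ge V_h^*$ by downward induction.

Let $U_h^k=\max\{0,V_h^k\}-V_h^{\pi_k}$, with $U_{H+1}^k=0$. The right inequality and the greedy choice give

$$U_h^k(s_h^k)\le\tfrac32\beta\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}+U_{h+1}^k(s_{h+1}^k)+Z_h^k,$$

where $Z_h^k=P_hU_{h+1}^k(s_h^k,a_h^k)-U_{h+1}^k(s_{h+1}^k)$ and $Z_H^k=0$.

The $Z_h^k$ are martingale differences, each conditionally confined to an interval of length $2H$. By the Azuma–Hoeffding inequality, their sum is at most $H\sqrt{2HK\log(1/\delta)}$ with probability at least $1-\delta$.

Finally, $x\le2\log(1+x)$ on $[0,1]$, so the determinant identity gives

$$\sum_{k\le K}\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2\log\det\Lambda_h^{K+1}\le4\Gamma.$$

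Sum the recursion over $h$ and $k$ and apply Cauchy–Schwarz. ∎

### A.5 Proof of Theorem 5

It suffices to treat $H=2$. Each instance below has at most $d$ initial states. For larger $H$, prepend steps that carry the initial state forward, with one action, zero reward and one-hot features. These steps do not affect the learner's choices in the last two.

Let $m$ be the largest positive integer with $m\le c_1d$ and $(2m)^{C_1m}\le A$, and let $m=0$ if there is none. Since $m+1$ violates one of the two conditions, $m+1\ge c\kappa_0$. Note also that $K\ge d^2\sqrt K$.

**Case 1: $\beta\le\sqrt d/4$.** All actions lead to a sink with zero feature. One initial state has the single action $e_1$, with reward $3/4$. A second has this action and the action $2e_2/\sqrt d$, with reward $1$. The parameters

$$\theta_1=\tfrac34e_1+\tfrac{\sqrt d}2e_2,\qquad\mu_1=\big(e_1+\tfrac{\sqrt d}2e_2\big)\delta_\bot$$

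satisfy the norm bounds. Present the first state three times and the second thereafter. The index of $e_1$ is then always at least $9/16$, while that of the better action stays at $2\beta/\sqrt d\le1/2$. The regret is $(K-3)/4$.

**Case 2: $\sqrt d/4<\beta\le c_1\sqrt{dm}$.** By Theorem 2, with probability at least $0.99$,

$$\mathrm{Reg}(K)\ge\frac{K-d^3}{4\sqrt m}\ge\frac K{8\sqrt d}\ge\frac18d^{3/2}\sqrt K.$$

**Case 3: $\beta>\max\{\sqrt d/4,c_1\sqrt{dm}\}$.** Here $\beta\ge c\sqrt{d\kappa_0}$. Put $n=\lfloor d/2\rfloor$ and $t=\lfloor K/n\rfloor\ge10$. Present $n$ initial states cyclically. Each has two actions with their own one-hot features and with rewards $0$ and $\Delta=\min\{1,\beta/\sqrt t\}$. All actions lead to the sink.

Suppose that the worse action is played at most $t/5-1$ times in the first $t$ visits to some state. At the last of these visits on which the better action is played, its index is at most

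$$\Delta+\beta\sqrt{5/(4t)}<\beta\sqrt{5/t}.$$

The index of the worse action is at least $\beta\sqrt{5/t}$, a contradiction. So the worse action is played at least $t/10$ times in every state, and

$$\mathrm{Reg}(K)\ge nt\Delta/10\ge c\min\{K,\beta\sqrt{dK}\}.$$

In all three cases the regret is at least $c\,d\sqrt{\kappa_0K}$. ∎

### A.6 Proof of Corollary 6

Let $H_h=H-h+1$. In Appendix A.3, subtract the square-root term in $\tilde Q_n$, and clip to $[0,H_h]$ at step $h$. The true backup at this step is at most $H_h$. Hence (2) implies that the pessimistic index $Q=\langle\phi,\hat w_h\rangle-\sigma$ satisfies $H_h-Q\ge\sigma/2$. The proof of (9) now applies to $H_h-Q$ and $H_h-\tilde Q_n$. The rest of the proof is unchanged, so (2) holds at every step with probability at least $1-\delta$.

Jin et al. [2021, Theorem 4.2] show the following. If the subtracted penalty bounds the absolute error of the estimated backup at every state, action and step, then the suboptimality is at most twice the expected sum of the penalties under $\pi^*$. By (2), the penalty $\beta\|\phi\|_{\Lambda_h^{-1}}$ has this property. ∎
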